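# HOW MUCH EXPERIMENTATION RULES OUT NON-NASH OUTCOMES? A COUNTEREXAMPLE AND A THRESHOLD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Players who meet repeatedly in an extensive-form game observe their rivals only at the information sets that play reaches. Learning can therefore settle at a self-confirming equilibrium that is not Nash (Fudenberg and Levine, 1993a; Fudenberg and Kreps, 1995). Fudenberg and Kreps (1994), hereafter FK, ask what must be added to prevent this. Their players forecast with empirical frequencies, are asymptotically myopic, test the data for independence, and obey an experimentation condition called MME. This condition gives each action a quota of trials, which must grow without bound but may grow arbitrarily slowly. It waives the quota in parts of the tree that the player seems rarely able to reach.

FK state two instability results. Their Proposition 7.1 says that behavior cannot stay near a non-Nash *strategy profile* while passing the tests. Their Proposition 8.1 says the same of a non-Nash *outcome*, even if behavior off the path never settles down. This paper asks how far a result of the second kind can go. We obtain four answers.

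First, Proposition 8.1 is false as stated. We give a three-player game in which a non-Nash outcome persists with probability one. Beliefs at visited information sets equal the empirical frequencies, nonexperimental choices are exact best replies, and the tests are passed with no tolerance.

Second, the failure is not confined to special outcomes. Given any self-confirming outcome of any game, one can insert a few moves after each deviation from its path so that the outcome survives all the hypotheses of Proposition 8.1. The inserted moves do not affect whether the outcome is Nash.

Third, we prove a lower bound on the experimentation that is needed. Suppose a player experiments $O(k^p)$ times in his first $k$ visits to each information set. Suppose also that he does not experiment at or beyond an information set that he has reached in only a fraction $o(k^{-q})$ of $k$ attempts. Here $p,q\in(0,1)$. Let $d$ be the largest number of moves that one player makes along a path. If

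$$p^{\,d-2}+q<1,$$

there is a five-player game in which a non-Nash outcome persists *whichever* rules of this kind are used by the two players who move on its path. These two use fictitious-play beliefs, with a pessimistic prior at one information set. The other three behave in a way that we design, but they satisfy FK's assumptions, and the tests are passed with any prescribed positive tolerance.

Fourth, the bound is sharp apart from the case of equality. If $p^{d-2}+q>1$, then MME with quotas $k^p$ and waiver thresholds $k^{-q}$, together with FK's other hypotheses, makes every non-Nash outcome unstable in every game with at most $d$ moves per player on a path. No pair $p,q\in(0,1)$ works for all games.

The closest earlier example is FK's Example 5.1, in which two players frustrate each other by experimenting on the same dates. FK's tests detect that pattern, whereas our examples pass them. The motive for waiving experiments off the path is given a Bayesian foundation by Fudenberg and Levine (2006). In the steady-state models of Fudenberg and Levine (1993b), Clark, Fudenberg, and He (2022), and Fudenberg and He (2026), incentives to experiment determine which Nash equilibria patient, long-lived players select. The last paper shows that repeated moves by one player can upset subgame perfection. Aggregate play is constant over time in those models, so the mechanism studied here cannot arise in them.

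## 2. Preliminaries

### 2.1. The stage game and histories

The stage game is a finite extensive-form game of perfect recall. Nature moves only at the start, choosing an initial node with distribution $\phi$. The actions at information set $h$ form the set $A(h)$, and $(x,a)$ is the node that follows action $a$ at node $x$. The *depth* of the game is the largest number of moves made by one player along one path.

A profile $\pi$ of behavior strategies induces a distribution $\rho(\pi)$ on terminal nodes, called its *outcome*. The *path* of an outcome consists of the nodes and information sets it reaches with positive probability. The outcome determines behavior on its path.

A belief $\gamma^i$ of player $i$ is a distribution over his rivals' profiles. A profile $\pi_*$ is a *self-confirming equilibrium* if each $\pi_*^i$ is a best reply to a belief concentrated on profiles that agree with $\pi_*$ on its path. An information set is *relevant to $i$ at $\pi$* if some strategy of $i$ reaches it with positive probability against $\pi^{-i}$. If $i$'s belief is concentrated on profiles that agree with $\pi^{-i}$ at the relevant sets, it assigns each of his strategies its true payoff against $\pi^{-i}$ (FK, Lemma 3.1).

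The game is played at dates $t=1,2,\dots$, and everyone observes the terminal nodes. We write $\kappa_t(\cdot)$ for the number of times a node, information set, or action has occurred before date $t$.

### 2.2. Review of FK's assumptions

A *model* gives each player a belief and a behavior strategy after every history.

Beliefs are *strongly asymptotically empirical* if, along every history and at every rival's information set visited infinitely often, they come to concentrate arbitrarily near the current empirical frequencies.

At each information set a player either experiments or follows his *nonexperimental* strategy $\check\pi_t^i$, with probabilities that may depend on the history. He is *asymptotically myopic* if $\check\pi_t^i$ is an $\epsilon_t$-best reply to his belief, evaluated ex ante, for a fixed sequence $\epsilon_t\to0$. Experiments are limited by a nondecreasing sequence $L_k=o(k)$. Under *calendar-time limitations* they use only actions with $\kappa_t(a)\le L_t$. Under the more restrictive *experience-time limitations* they use only actions $a\in A(h)$ with $\kappa_t(a)\le L_{\kappa_t(h)}$.

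Each player also has a nondecreasing sequence of nonnegative integer *quotas* $\nu_k\to\infty$ with $\nu_k=o(k)$, and a nonincreasing sequence of positive *thresholds* $\delta_k\to0$. For an information set $h$, let $b(h)$ be its owner's last action before $h$. If there is none, put $\kappa_t(b(h))=t-1$.

**Definition.** *At date $t$:*

*(a) An action $a\in A(h)$ is **due** if $\kappa_t(a)<\nu_{\kappa_t(h)}$.*

*(b) The set $h$ is **rare** if $\kappa_t(h)<k\delta_k$, where $k=\kappa_t(b(h))$.*

*(c) The set $h$ is **exempt** if it is rare or follows a rare information set of the same player.*

*A behavior rule satisfies **MME** if, for some $\beta>0$, it gives the due actions total probability at least $\beta$ whenever an information set is not exempt and has a due action.*

Finally, each player runs two tests, each using a nonnegative sequence $\eta_n$ with $\liminf\eta_n>0$. The *arc-frequency test* requires, for each rival's node $x$ and action $a$, that his belief give at least some fixed positive probability to profiles satisfying

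$$\kappa_t(x,a)\ \ge\ \eta_{\kappa_t(x)}\,\kappa_t(x)\,\pi(a).\tag{2.1}$$

The *own-action-independence test* requires, for each of his own nodes $x\in h$ and each $a\in A(h)$, that

$$\kappa_t(x,a)\,\kappa_t(h)\ \ge\ \eta_{\kappa_t(x)}\,\kappa_t(x)\,\kappa_t(a).\tag{2.2}$$

(We have cleared denominators in FK's formulas.) If beliefs at $h$ are a point mass at the empirical frequencies, (2.1) is the same as (2.2). For $\eta_n\le1$, (2.2) holds automatically at unvisited nodes and at singleton information sets.

Call a model *admissible* if every player runs both tests and, as long as they are passed, has strongly asymptotically empirical beliefs, is asymptotically myopic with calendar-time limitations, and satisfies MME.

**Definition.** *An outcome $\rho_*$ is **unstable** for a class of models if there is $\epsilon>0$ such that, in every model of the class,*

$$\mathbf P\big(\text{at every date } t,\ \|\rho(\check\pi_t)-\rho_*\|<\epsilon\text{ and all tests are passed}\big)=0 .$$

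FK's Proposition 8.1 asserts that every non-Nash outcome is unstable for the class of admissible models.

### 2.3. Two tools

A behavior rule must satisfy the assumptions even after histories that never occur. We deal with those histories once and for all.

A *script* assigns a behavior strategy to each history. A strategy *complies* at $h$ if $h$ is exempt, or no action at $h$ is due, or the strategy takes a due action at $h$ with probability one. Given beliefs and sequences $\epsilon_t,\nu_k,\delta_k$, define the *completion* of a script as follows. The nonexperimental strategy is the script whenever the script is an $\epsilon_t$-best reply, and an exact best reply otherwise. Where this strategy complies, the player follows it. Where it does not, he experiments with a due action.

**Lemma 2.1.** *A completion satisfies MME and is asymptotically myopic with experience-time limitations.*

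*Proof.* Take $\beta=1$ and $L_k=\nu_k$. ∎

We also use Lévy's conditional Borel–Cantelli lemma in its ratio form (see Dubins and Freedman, 1965). Let $E_t$ be an adapted sequence of events, and let $P_t$ be the probability of $E_t$ given the past. Almost surely, infinitely many $E_t$ occur if and only if $\sum P_t=\infty$. In that case the number occurring by date $t$ is asymptotic to $P_1+\dots+P_t$.

## 3. A non-Nash outcome that is not unstable

The example builds on the familiar game of Fudenberg and Kreps (1995) in which two players disagree about a third.

*Example 3.1.* Player 1 chooses $A$ or $D$. If he chooses $A$, player 2 chooses $A$ or $D$. After $(A,A)$ each receives 2.

A player who chooses $D$ is the *entrant*. The other of the two then receives 2 whatever happens, and names one of two *corridors*, 0 or 1. The entrant sees the corridor and chooses Go or Stop, twice in succession. Either Stop ends the game and gives him 0.

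After two Go's, player 3, the *judge*, rules in favor of player 1 or player 2. The judge has a single information set and a constant payoff. The entrant receives 12 if favored and $-6$ if not. All other information sets are singletons.

Let $\rho_*$ be the outcome $(A,A)$. It is not Nash. Any strategy of the judge favors one of the two players with probability at least $1/2$, and that player can obtain at least 3 by playing $D$, Go, Go.

Put $K_n=2^{4^n}$ and $\delta_k=k^{-1/2}$, with $\delta_0=1$. Put $\nu_k=0$ for $k<16$ and $\nu_k=\lfloor k^{1/16}\rfloor$ otherwise. For each entrant separately, let $k$ be the number of times he has previously chosen $D$. The following *schedule* governs play after $D$.

- In round 0, when $k<K_1=16$, corridor 0 is named and the entrant stops at once.
- In round $n\ge1$, when $K_n\le k<K_{n+1}$, corridor $n \bmod 2$ is named. At its first node the entrant chooses Go if $k<K_n+K_{n-1}$, and Stop otherwise.
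- At the second node of a corridor he always stops.

**Lemma 3.1.** *If the schedule is followed at every entry, it complies at every information set it reaches. The same holds for any smaller quotas.*

*Proof.* Nothing is due in round 0. In round $n\ge1$ all counts are below $K_{n+1}=K_{n-1}^{16}$, so an action that has been taken $K_{n-1}$ times is not due. The corridor that is not being named was named at least $K_{n-1}$ times in the previous round. Hence the choice of corridor complies.

The named corridor was entered at most $K_{n-1}$ times before round $n$. During the first $K_{n-1}$ entries of the round, its count is therefore less than

$$2K_{n-1}\le K_{n-1}^2=K_n^{1/2}\le k\delta_k .$$

So its first node is rare, and both its nodes are exempt. For the rest of the round Go is not due at the first node. Thus Stop complies there, and the second node is not reached. ∎

**Proposition 3.1.** *In Example 3.1 there is an admissible model in which, with probability one, $\rho(\check\pi_t)=\rho_*$ and all tests are passed at every date. The model obeys experience-time limitations and uses $\eta_n\equiv1$. Along the realized history, beliefs at visited information sets equal the empirical frequencies, and nonexperimental choices are best replies at every information set.*

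*Proof.* At visited sets let beliefs be point masses at the empirical frequencies. Until the judge has moved, let each entrant be sure that the judge would rule against him. Other initial beliefs are arbitrary. The script is $A$ at the two opening moves, the schedule after $D$, and any fixed ruling. Let the players use its completion.

As long as the judge has not moved, $A$ is worth 2, Stop is worth 0, and the second Go is believed to be worth $-6$. The first Go followed by Stop is worth 0, and the players who name corridors or make rulings are indifferent. So the script is a best reply everywhere.

The completion occasionally experiments with $D$. By Lemma 3.1 and induction on the date, each such experiment is followed by the schedule. Hence the judge never moves. Every visited information set is a singleton, so the tests are passed. ∎

The example locates the gap in FK's argument. They pass to a subsequence of dates along which empirical frequencies converge, and then appeal to their Lemma 5.1. That lemma needs transition frequencies to be bounded below at *all* late dates. In the example, some corridor has frequency at least $1/2$ at every late date, so the judge is relevant at every limit point. But the entrant gets to the second node of a corridor only at dates when that corridor is rare.

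## 4. Self-confirming outcomes in general

Let $\rho_*$ be the outcome of a self-confirming equilibrium $\pi_*$ of a game $G$, supported by beliefs $\gamma_*^i$. Call an action a *deviation* if it belongs to an information set on the path and has probability zero under $\pi_*$.

Form a game $G^+$ by inserting the following moves after each deviation $a$. A new player, the clerk for $a$, names corridor 0 or 1. The clerk has one information set and a constant payoff. The deviator learns the corridor, and nothing else new, and chooses Go or Stop twice. Stop ends the game and gives each original player less than his lowest payoff in $G$. After two Go's, $G$ resumes. The deviator remembers the corridor, and the other players observe only what they observe in $G$.

**Proposition 4.1.** *(a) The outcome $\rho_*$ is Nash in $G^+$ if and only if it is Nash in $G$.*

*(b) For every $\epsilon>0$, $G^+$ has an admissible model, with experience-time limitations and $\eta_n\to1$, in which the following has probability at least $1-\epsilon$: all tests are passed, $\|\rho(\check\pi_t)-\rho_*\|<\epsilon$ at every date, and $\rho(\check\pi_t)\to\rho_*$.*

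*Proof.* (a) In a profile with outcome $\rho_*$, no rival of $i$ takes a deviation, whatever $i$ does. The rivals' strategies thus matter to $i$ only at information sets that do not follow their own deviations, and these sets correspond in the two games. Player $i$ gains nothing from Stop. Nor does he gain from seeing corridors, which are chosen independently and on which no rival's behavior depends. So his best-reply payoff is the same in the two games.

(b) Use the following scripts. At an information set on the path, at date $t$, give each deviation probability $c/t$ and distribute the rest according to $\pi_*$. Take $c>0$ small enough that the outcome is always within $\epsilon$ of $\rho_*$. After deviation $a$, follow the schedule of Section 3 with $k=\kappa_t(a)$. Elsewhere the scripts are arbitrary.

Beliefs at visited sets are point masses at the empirical frequencies. At the unvisited sets inherited from $G$, player $i$ uses the joint distribution given by $\gamma_*^i$, treating copies of a set alike. Other initial beliefs are arbitrary.

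Suppose for the moment that the scripts are always followed. Every deviation then ends in Stop, so the off-path sets of $G$ are never visited. Three facts hold almost surely.

(1) Every action at an on-path set is taken infinitely often, and the empirical frequencies there converge to $\pi_*$. This follows from Lévy's lemma.

(2) The amount by which a script falls short of a best reply tends to zero. Indeed, by (1), the probability that $i$ assigns to a rival's deviation vanishes. As in (a), his best-reply payoff then converges to his best-reply payoff against $\gamma_*^i$ in $G$. This is his payoff at $\rho_*$, which is also the limiting payoff of his script.

(3) If $x\in h$ is ever visited and $a\in A(h)$ is ever taken, then

$$\frac{\kappa_t(x,a)\,\kappa_t(h)}{\kappa_t(x)\,\kappa_t(a)}\to1 .$$

To see this, note that such $x$ and $a$ occur infinitely often, by Lévy's lemma and the form of the schedule. Given the past and given that $h$ is reached at date $t$, the probability of $x$ is a deterministic number converging to some $w(x)>0$. This is also true inside a corridor, since the schedule does not depend on the node at which the deviation was taken. The action at $h$ is conditionally independent of the node. By Lévy's lemma, both $\kappa_t(x)/\kappa_t(h)$ and $\kappa_t(x,a)/\kappa_t(a)$ tend to $w(x)$.

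By Egorov's theorem, these limits are uniform on an event $E$ of probability at least $1-\epsilon$. A count can equal $n$ only after date $n$. We can therefore choose sequences with three properties on $E$: the scripts are $\epsilon_t$-best replies, with $\epsilon_t\to0$; (2.2) always holds, with $\eta_n\to1$; and no on-path action is ever due, with quotas $\nu_k\to\infty$ no larger than those of Section 3.

Keep $\delta_k=k^{-1/2}$. By Lemma 3.1, along histories in $E$ the completions agree with the scripts at every set that can be reached. So $E$ has the same probability under the completions. ∎

## 5. A lower bound on experimentation

The schedule uses a small quota, and the entrant fills it ahead of time. One might hope that larger quotas, or a better way of timing experiments, would remove the difficulty. We now bound what such changes can achieve.

Throughout this section $p,q\in(0,1)$ and $d\ge3$ satisfy $p^{d-2}+q<1$. Write $r=d-2$ and $\lambda=p^r$. Fix $g>1$, a number $s$, and an integer $m\ge2$ such that

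$$g\lambda<s<1-q\qquad\text{and}\qquad g^{1-m}<s.\tag{5.1}$$

Fix also $\theta\in(0,1/8]$, which will set the tolerance of the tests.

### 5.1. The game

Players 1 and 2 begin as in Example 3.1. Each receives 2 unless he is the entrant. The judge, and the entrant's payoffs from a ruling, are as before. There are two new players, a *router* and a *gatekeeper*. After $D$, play enters that entrant's own copy of the following tree.

(i) The router names a route $j\in\{0,1,\dots,m\}$ and then has $r-1$ successive opportunities to cancel it. Cancellation ends the game and gives the entrant 3.

(ii) Route 0 leads directly to a node $y_0$. Each route $j\ge1$ is a *corridor*, in which the entrant chooses Go or Stop $r$ times. Stopping at the $l$th node gives him $-l\theta/(2r)$. After $r$ Go's, play reaches a node $y_j$.

(iii) The nodes $y_0,\dots,y_m$ form one information set of the gatekeeper, called the *gate*. His actions are Pay and Open. At $y_0$ both end the game and give the entrant 3. At $y_j$ with $j\ge1$, Pay does the same, while Open gives the entrant a last choice. He may Stop and receive $-3$, or Go to the judge.

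Apart from the two gates and the judge's set, all information sets are singletons. The payoffs of the judge, router, and gatekeeper are arbitrary. The depth is $r+2=d$. The outcome $\rho_*=(A,A)$ is not Nash, since one of the two entrants can obtain at least 3 by choosing $D$ and always choosing Go.

Let $K$ be a large integer. Beliefs at visited sets are point masses at the empirical frequencies, with one exception: each entrant adds $20K$ fictitious adverse rulings to the judge's record. Before the sets concerned have been visited, players expect $A$, route $m$, no cancellation, and Open. Remaining initial beliefs are arbitrary point masses. These beliefs are strongly asymptotically empirical. Put

$$\delta_k=k^{-q}\ \ (\delta_0=1),\qquad \nu_k=\begin{cases}0,&k\le2K,\\ \lfloor k^p\rfloor,&k>2K,\end{cases}\qquad \eta_n=\begin{cases}0,&n\le2K,\\ 1-4\theta,&n>2K.\end{cases}\tag{5.2}$$

### 5.2. Frugal rules

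An entrant's action is *greedy* if it maximizes his expected payoff from the current node on, given his beliefs and optimal play at his later nodes.

**Definition.** *An entrant's behavior rule is **frugal**, with constant $C\ge1$, if the following hold almost surely, whatever his rivals do.*

*(F1) At each of his nodes and for every $k$, at most $Ck^p$ of his first $k$ choices are not greedy.*

*(F2) He is greedy at $h$ whenever $\kappa_t(h')<\kappa_t(b(h'))^{1-q}/C$, where $h'$ is $h$ or one of his nodes preceding $h$.*

In words, he keeps to a budget of experiments and does not experiment where he can very rarely get. The rule may randomize, may use the whole history, and may be tailored to this game.

**Proposition 5.1.** *Let $p^{d-2}+q<1$ and $C\ge1$. Take the game and beliefs of Section 5.1, with $K$ sufficiently large and with the sequences (5.2). There are behavior rules for the judge, router, and gatekeeper that satisfy MME and asymptotic myopia with experience-time limitations, such that against every pair of frugal rules with constant $C$, almost surely:*

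*(a) At every date $A$ is the only greedy opening move of players 1 and 2, and the frequency of $(A,A)$ tends to one.*

*(b) The judge moves at most $2K$ times.*

*(c) All five players' tests are passed at every date.*

The idea is a comparison of two counts. After $k$ entries, nearly $k^{1-q}$ observations of an open gate can be put on record in a corridor while the entrant is not experimenting there. Later, when the corridor is in heavy use and looks unattractive, reaching the gate takes $r$ experiments in a row. This happens only about $k^{p^r}$ times. If $p^r<1-q$, these few arrivals can be paid off without noticeably changing the record. Route 0 serves to make the corridor look attractive or unattractive as required.

### 5.3. The scripts

The two copies of the tree are run separately, so fix one entrant. Let $k$ be the number of his previous entries. A *passage* along route $j$ is an entry at which $j$ is named and not cancelled. Let $n_j$ count these passages. Call corridor $j$ *dormant* if $n_j<k^{1-q}/C$. By (F2), the entrant is greedy throughout a dormant corridor, including at the last choice.

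Let $N(y)$ be the number of visits to gate node $y$, and let $S(y)$ be the number of Pays minus the number of Opens there. Put $\mu=\sum_yS(y)/\sum_yN(y)$, with $\mu=-1$ before the first visit.

In this section put $K_0=0$, and for $n\ge1$ put

$$K_n=\lceil K^{g^{n-1}}\rceil,\qquad B_n=\lceil K_n^{\,s}\rceil .$$

Round $n$ consists of the entries with $K_n\le k<K_{n+1}$. Its corridor $j(n)\in\{1,\dots,m\}$ is congruent to $n$ modulo $m$. At each entry one route is the *target*. In round 0 the target is $m$. Each later round runs through the following steps until the round ends.

| Step | Target | Lasts until |
|---|---|---|
| 1 | $0$ | $N(y_0)\ge B_n$ |
| 2 | $j(n)$ | $N(y_{j(n)})\ge B_n$ |
| 3 | $0$ | $N(y_0)\ge 2B_n$ |
| 4 | $j(n)$ | the end of the round |

**The router** takes the first due action, in some fixed order, at any node where an action is due. Otherwise he names the target, lets the target stand, and cancels any other route.

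**The gatekeeper** can compute from the history which gate node would be reached, because the router's script is deterministic. His script may therefore be described node by node. To *steer toward $\tau$* at $y$, where $|\tau|\le\theta$, is to choose Pay if $S(y)+1\le\tau(N(y)+1)$ and Open otherwise.

In round 0 he steers toward $-\theta$. In later rounds, at $y_0$, he steers toward $\theta$ in steps 1 and 2 and toward $-\theta$ in steps 3 and 4. At $y_j$ with $j\ge1$, he steers toward 0 if the corridor is dormant. If it is not, he makes a *forced* Pay.

Steering changes the error $S(y)-\tau N(y)$ by $1-\tau$ or by $-1-\tau$. An error in $(-2,0]$ stays in that interval. Any other error moves toward the interval by at least $7/8$ per visit, without jumping over it.

**The judge** always makes the same ruling.

### 5.4. The consequences of frugality

Until the end of the proof, assume that these scripts are followed and that both entrants are frugal. Let $Q$ be the number of the router's actions in one copy of the tree.

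**Lemma 5.1.** *(a) A passage along a route $j$ other than the target occurs only when $n_j<k^\lambda$. (b) At most $Qk^p$ of the first $k$ entries are cancelled.*

*Proof.* (a) Such a passage requires due actions at all $r$ of the router's nodes on the route. Let $v_1,\dots,v_r=n_j$ be the counts of these actions, and let $v_0=k$. Then $v_l<v_{l-1}^p$ for each $l$.

(b) Every cancelled entry involves a due action. In $k$ entries, each action is taken at most $\nu_k\le k^p$ times while due. ∎

**Lemma 5.2.** *The judge moves at most $2K$ times. At each of the first $r$ nodes of a corridor, Go is the only greedy action if $\mu\ge\theta/3$, and Stop is the only greedy action if $\mu\le-\theta/3$.*

*Proof.* While the judge has moved at most $2K$ times, an entrant expects to be favored with probability at most $1/11$. The last Go is then worth at most $-6+18/11<-3$ and is not greedy. After round 0, the last choice is reached only in dormant corridors, where the entrant is greedy. Round 0 has $K$ entries for each entrant. The first claim follows by induction on the date.

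Reaching the gate from a corridor is therefore worth $3\mu$. The payoffs from stopping earlier lie in $[-\theta/2,0)$ and strictly decrease along the corridor. This gives the second claim. ∎

**Lemma 5.3.** *There is a constant $C'$, depending only on $C$ and $r$, with the following property. Suppose $\mu\le-\theta/3$ at the start of every date in some interval. Suppose corridor $j$ has $B$ passages before the interval and at most $\Delta$ during it. Then $y_j$ is visited at most $C'(\Delta^\lambda+B^p)$ times during the interval.*

*Proof.* Let $\Delta_l$ count visits during the interval to the $l$th node of the corridor, with $y_j$ as node $r+1$. By Lemma 5.2 and (F1),

$$\Delta_{l+1}\le C(B+\Delta_l)^p\le CB^p+C\Delta_l^p .$$

Iterate $r$ times, using subadditivity of $x\mapsto x^p$ and $B^{p^2}\le B^p$. ∎

**Lemma 5.4.** *For sufficiently large $K$, the following hold in every round $n\ge1$. (a) The total number of visits to the gate remains at most $4B_n$. (b) Every forced Pay at $y_j$ leaves $S(y_j)\le\theta N(y_j)$.*

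*Proof.* We use induction on $n$. Write $B=B_n$ and $j=j(n)$. The symbol $o(B)$ denotes a quantity whose ratio to $B$ tends to zero as $K\to\infty$, uniformly in $n$, the history, and the frugal rules. By (5.1), the quantities

$$K_{n+1}^\lambda,\qquad B^p,\qquad B_{n-1}\ \ (n\ge2),\qquad K_{n-m+1}\ \ (n\ge m)$$

are $o(B)$. Also, for large $K$, we have $2B<K_n^{1-q}/C$, and $k^\lambda<k^{1-q}/C$ for all $k\ge K$.

When the round begins, the gate has had $o(B)$ visits. For $n\ge2$ this follows from (a) for the previous round. For $n=1$ it follows from Lemma 5.3, since $\mu\le-\theta$ throughout round 0.

By Lemma 5.1(a), the round has $o(B)$ passages along routes other than the current target. Those that enter a corridor find it dormant. None uses a route that already has $B$ passages. In particular, gate nodes other than $y_0$ and $y_j$ have $o(B)$ visits throughout the round, and no forced Pays during it.

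Corridor $j$ was last a target in round $n-m$, if ever. So $n_j=o(B)$ until step 2 begins, again by Lemma 5.1(a).

*Step 1.* The error at $y_0$ starts at $o(B)$, and the step supplies $B-o(B)$ visits. It ends with $N(y_0)=B$ and $\theta B-2<S(y_0)\le\theta B$.

*Step 2.* Node $y_0$ is not visited. Suppose every passage along $j$ so far in this step has reached $y_j$. Then $n_j\le B+o(B)\le2B$, so the corridor is dormant. Steering toward 0 has kept $|S(y_j)|=o(B)$. Hence

$$\mu\ge\frac{\theta B-o(B)}{2B+o(B)}\ge\frac\theta3 .$$

By Lemma 5.2 and (F2), the next passage also reaches $y_j$. Thus the step contains no forced Pay. It ends with $N(y_j)=B$, $|S(y_j)|=o(B)$, and $n_j\le2B$.

*Step 3.* Corridor $j$ is not entered. The error at $y_0$ relative to $-\theta$ starts between $0$ and $2\theta B\le B/4$, and the step supplies $B$ visits. It ends with $N(y_0)=2B$ and $S(y_0)\le-2\theta B$.

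*Step 4.* Node $y_0$ is not visited. Let $V$ be the number of visits to $y_j$ so far in this step. As long as $V\le\theta B/2$,

$$\sum_yN(y)\le3B+V+o(B)\le4B,\qquad \sum_yS(y)\le-2\theta B+V+o(B)\le-\tfrac43\theta B .$$

So $\mu\le-\theta/3$. Lemma 5.3 then shows that, even counting the current date,

$$V\le C'\big(K_{n+1}^\lambda+(2B)^p\big)=o(B).$$

Hence $V$ never exceeds $\theta B/2$, which proves (a). Throughout this step $S(y_j)=o(B)$ and $N(y_j)\ge B$, which proves (b). ∎

*Proof of Proposition 5.1.* Part (b) is in Lemma 5.2. For the rest, we first note that at every date and every gate node,

$$-\theta N(y)-2\le S(y)\le\theta N(y).\tag{5.3}$$

Only a Pay can endanger the upper bound. A steering Pay respects it by definition, and a forced Pay by Lemma 5.4(b). Only an Open can endanger the lower bound. An Open occurs only when $S(y)+1>-\theta(N(y)+1)$, which preserves that bound.

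*Part (a).* By (5.3), $\mu\le\theta$, so a corridor is worth at most $3\theta$ to the entrant. In round 0 he expects every entry to lead to a corridor. Later, the probability he assigns to cancellation or to a passage along route 0 equals the past frequency of those events, since the router's empirical frequencies multiply out along each route. In round $n$ this frequency is at most

$$\frac{Qk^p+4B_n}{k}\le\frac{Qk^p+4(k^s+1)}{k}\le\frac13$$

for large $K$. So $D$ is worth at most $1+3\theta<2$, while $A$ is worth 2. By (F1), each entrant chooses $D$ at most $Ct^p$ times in $t$ dates.

*Part (c).* The tests hold at singletons. They hold at the judge's nodes because these have at most $2K$ visits. Consider a gate node with $N(y)>2K$. For large $K$, (5.3) gives $|S(y)|/N(y)\le2\theta$ and $|\mu|\le2\theta$. Each action therefore has frequency at least $(1-2\theta)/2$ at $y$, and at most $(1+2\theta)/2$ at the gate as a whole. The ratio is at least $1-4\theta$, which is (2.2).

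*The behavior rules.* It remains to check that the three scripts agree with their completions along these histories. The router complies by construction. No action of the judge is ever due. Nor is any action of the gatekeeper: once a gate has had $N>2K$ visits, (5.3) shows that each action has been taken at least $3N/8\ge N^p$ times.

Finally, by part (a), these three players assign probability $O(t^{p-1})$ to an entry at date $t$, uniformly over the frugal rules. Every strategy of theirs is thus an $\epsilon_t$-best reply, for a fixed sequence $\epsilon_t=O(t^{p-1})$. Lemma 2.1 finishes the proof. ∎

Every payoff comparison used for the entrants holds with a margin of at least $\theta/(2r)$. So Proposition 5.1 remains true, and $\rho_*$ remains non-Nash, if each payoff is changed by less than $\theta/(4r)$. Unlike Example 3.1, this construction makes no use of ties.

## 6. When non-Nash outcomes are unstable

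For a player's quotas and thresholds, define

$$F(k)=\max_{j\le k}j\delta_j,\qquad \psi_c(k)=\nu_{\lfloor ck\rfloor},$$

and let $\psi_c^{\,l}$ be the $l$-fold iterate of $\psi_c$. Consider the condition

$$F(k)/\psi_c^{\,l}(k)\to0\quad\text{for every }c\in(0,1)\text{ and }0\le l\le d-2.\tag{6.1}$$

In words, the quota still outgrows the number of exempt visits after being compounded $d-2$ times. Since $F(k)=o(k)$, the condition always holds for $d\le2$. It holds for every $d$ if $k\delta_k$ is bounded.

**Proposition 6.1.** *In a game of depth at most $d$, every non-Nash outcome is unstable for the class of admissible models in which each player satisfies (6.1). The same conclusion holds without (6.1) if MME is strengthened so that an information set is exempt only when it is itself rare.*

The use of the tests and the compactness argument below follow FK's Sections 7 and 8. The new step is the count of exempt visits in Lemma 6.2.

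**Lemma 6.1.** *In an admissible model, the following hold almost surely on the event that all tests are always passed.*

*(a) Each initial node $w$ has limiting frequency $\phi(w)$.*

*(b) The difference between the empirical distribution of the first $t$ terminal nodes and the average of $\rho(\check\pi_1),\dots,\rho(\check\pi_t)$ tends to zero.*

*(c) For each $h$, only $o(k)$ of the first $k$ visits find $h$ nonexempt with a due action.*

*Proof.* Part (a) is the strong law.

For (b), generate play at each date by drawing a nonexperimental action at every information set, and replacing it where the player experiments. The nonexperimental draws determine a terminal node with conditional distribution $\rho(\check\pi_t)$. By Lévy's lemma, (b) holds for these nodes. They differ from the actual terminal nodes only at dates when an experiment is carried out. Each action is carried out as an experiment at most $L_t+1=o(t)$ times by date $t$.

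For (c), each visit of the stated kind produces a due action with conditional probability at least $\beta$. If there are infinitely many such visits, Lévy's lemma shows that eventually at least a fraction $\beta/2$ of them have done so. But due actions are taken at most $|A(h)|\nu_k=o(k)$ times in $k$ visits. ∎

For the next two lemmas, fix a model as in Proposition 6.1, a history that passes all tests and satisfies Lemma 6.1, and dates $T_n\to\infty$. Say that $h$ is *frequent* if $\liminf_t\kappa_t(h)/t>0$, where the limit is over all dates.

**Lemma 6.2.** *Let $h_1,a_1,\dots,h_l,a_l$ be a player's first $l$ information sets and actions along some path. Suppose $h_1$ is frequent. Suppose also that, for some $c\in(0,1)$ and all large $n$, $\kappa_{T_n}(h_j)\ge c\,\kappa_{T_n}(a_{j-1})$ for $2\le j\le l$. Then $\kappa_{T_n}(a_l)\to\infty$.*

*Proof.* Write $N_j=\kappa_{T_n}(h_j)$ and $M_j=\kappa_{T_n}(a_j)$. Let $E_j$ count the visits to $h_j$ before $T_n$ at which it is exempt.

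Suppose that $N_j\to\infty$ and $E_j=o(N_j)$. By Lemma 6.1(c), for large $n$ some visit in the later half of these $N_j$ visits finds no action due. Hence

$$M_j\ge\nu_{\lfloor N_j/2\rfloor}\to\infty.\tag{6.2}$$

We verify the two suppositions by induction on $j$. They hold for $j=1$, because a frequent set is rare at only finitely many dates.

Let $j\ge2$, and suppose (6.2) holds at the earlier indices. Then

$$N_j\ge cM_{j-1}\ge c\,\psi_{c/2}^{\,j-2}(M_1)\to\infty.\tag{6.3}$$

An exempt visit to $h_j$ occurs at a date $t$ when some $h_e$ with $e\le j$ is rare. The case $e=1$ accounts for a bounded number of visits. If $e\ge2$, then

$$\kappa_t(h_e)<F(\kappa_t(a_{e-1}))\le F(M_{e-1})\le F(M_1).$$

By perfect recall, each visit to $h_j$ is also a visit to $h_e$ and raises its count. So each $e\ge2$ accounts for at most $F(M_{e-1})+1$ visits. Thus $E_j=O(F(M_1)+1)$, which is $o(N_j)$ by (6.1) and (6.3).

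Under the strengthened MME, only $e=j$ can occur. Then $E_j\le F(M_{j-1})+1=o(M_{j-1})=o(N_j)$, and (6.1) is not needed. ∎

**Lemma 6.3.** *Suppose the empirical frequencies at the dates $T_n$ converge to a profile $\pi$. Let $x$ be a node whose initial node has positive probability, and suppose every action of $i$'s rivals on the way to $x$ has positive probability under $\pi$. Suppose that $i$'s first information set on the way to $x$, if there is one, is frequent. Then $x$ is visited infinitely often.*

*Proof.* For a node $y$ on the way to $x$, let $M(y)$ be the count at $T_n$ of $i$'s last action before $y$, or $T_n-1$ if there is none. We show by induction along the path that $M(y)\to\infty$ and that $\kappa_{T_n}(y)/M(y)$ is eventually bounded away from zero. At the initial node this is Lemma 6.1(a).

Suppose the claim holds at $y$, and let $a$ be the next action. If a rival moves at $y$, then $i$'s belief about $a$ at the dates $T_n$ concentrates at $\pi(a)>0$. By (2.1), $\kappa_{T_n}(y,a)/\kappa_{T_n}(y)$ is eventually bounded away from zero. This gives the claim at $(y,a)$.

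If $i$ moves at $y\in h$, perfect recall gives $\kappa_{T_n}(y)\le\kappa_{T_n}(h)\le M(y)$. The claim at $y$ and at $i$'s earlier nodes supplies the hypotheses of Lemma 6.2, so $\kappa_{T_n}(a)\to\infty$. By (2.2),

$$\frac{\kappa_{T_n}(y,a)}{\kappa_{T_n}(a)}\ge\eta_{\kappa_{T_n}(y)}\frac{\kappa_{T_n}(y)}{M(y)},$$

which is eventually bounded away from zero. ∎

*Proof of Proposition 6.1.* Suppose $\rho_*$ is not unstable. For each $\epsilon>0$ there are then a model and a history that passes all tests, satisfies Lemma 6.1, and has $\|\rho(\check\pi_t)-\rho_*\|<\epsilon$ at every date.

Choose dates along this history at which the empirical frequencies, nonexperimental strategies, and beliefs converge, the last weakly. (At sets never visited, fix the empirical frequencies arbitrarily.) Call the limits $\pi_\epsilon$, $\sigma_\epsilon$, and $\gamma_\epsilon^i$. By asymptotic myopia, $\sigma_\epsilon^i$ is a best reply to $\gamma_\epsilon^i$.

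Now let $\epsilon\to0$ along a sequence on which these converge to $\pi$, $\sigma$, and $\gamma^i$. Then $\rho(\sigma)=\rho_*$, and $\sigma^i$ is a best reply to $\gamma^i$.

By Lemma 6.1(b), every limit point of the empirical distribution of terminal nodes in the history for $\epsilon$ is within $\epsilon$ of $\rho_*$. This has two consequences. For small $\epsilon$, every set on the path of $\rho_*$ is frequent. And $\pi$ agrees with $\sigma$ on that path, so that

$$\rho(\pi)=\rho(\sigma^i,\pi^{-i})=\rho_*.\tag{6.4}$$

Let $h$ be a rival's information set that is relevant to $i$ at $\pi$. Choose $x\in h$ that $i$ can reach with positive probability against $\pi^{-i}$. His first information set on the way to $x$, if any, lies on the path of $\rho_*$. For small $\epsilon$, the rivals' actions on the way to $x$ have positive probability under $\pi_\epsilon$. By Lemma 6.3, $h$ is visited infinitely often in the history for $\epsilon$.

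It follows that the marginal of $\gamma_\epsilon^i$ at $h$ is a point mass at $\pi_\epsilon(h)$. In the limit, $\gamma^i$ agrees with $\pi^{-i}$ at every relevant set, so $\sigma^i$ is a best reply to $\pi^{-i}$. By (6.4), so is $\pi^i$. Thus $\pi$ is a Nash equilibrium with outcome $\rho_*$. ∎

The two bounds can now be put together. For $p,q\in(0,1)$, let $\mathcal M(p,q)$ be the class of admissible models in which every player has $\nu_k\sim k^p$ and $\delta_k\sim k^{-q}$.

**Proposition 6.2.** *Let $d\ge2$.*

*(a) If $p^{d-2}+q>1$, every non-Nash outcome of every game of depth at most $d$ is unstable for $\mathcal M(p,q)$.*

*(b) If $p^{d-2}+q<1$, there is a five-player tree of depth $d$ in which, for an open set of payoffs, some non-Nash outcome is not unstable for $\mathcal M(p,q)$. This remains so under experience-time limitations.*

*Proof.* (a) Here $F(k)$ has order $k^{1-q}$ and $\psi_c^{\,l}(k)$ has order $k^{p^l}$. So (6.1) holds.

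(b) The inequality implies $d\ge3$. In the game of Section 5, let each entrant use the completion of a script that is greedy at every node, with the sequences (5.2). He departs from the script only to take a due action at a nonexempt node. Each of his nodes has two actions, so this rule is frugal with $C=2$. By Lemma 2.1 and Proposition 5.1, the resulting model belongs to $\mathcal M(p,q)$. Almost surely, it passes all tests and has $\rho(\check\pi_t)=\rho_*$ at every date. The remark after Proposition 5.1's proof gives the open set of payoffs. ∎

For example, quotas $k^{2/3}$ with thresholds $k^{-1/2}$ suffice in all games of depth three, and fail in a game of depth four.

## 7. Concluding remarks

We have not settled the case $p^{d-2}+q=1$. Nor do we claim that the off-path behavior in our examples is likely. It is permitted because myopia is evaluated ex ante, and FK's outcome result is meant to allow for just such behavior. Since that behavior does not converge, the examples do not contradict FK's Proposition 7.1. Additional tests for convergence, which FK mention but do not require, could reject it.

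Proposition 6.1 also offers a simple repair: waive the quota only at information sets that are themselves rare. But a player must then go on experimenting beyond a transition that he believes he can almost never make, which is the kind of demand the waiver was introduced to avoid. Proposition 5.1 shows that, with FK's beliefs and tests, some such cost must be paid. A rule that excludes non-Nash outcomes at every depth must, for every $p,q\in(0,1)$, give up either the budget (F1) or the waiver (F2).

## References

Clark, D., D. Fudenberg, and K. He (2022), "Observability, dominance, and induction in learning models," arXiv:2201.00776.

Dubins, L., and D. Freedman (1965), "A sharper form of the Borel–Cantelli lemma and the strong law," *Annals of Mathematical Statistics*, Vol. 36, 800–807.

Fudenberg, D., and K. He (2026), "Off-path experimentation and equilibrium selection," arXiv:2612.39646.

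Fudenberg, D., and D. Kreps (1994), "Learning in extensive-form games, II: Experimentation and Nash equilibrium," mimeo, June.

Fudenberg, D., and D. Kreps (1995), "Learning in extensive-form games, I: Self-confirming equilibria," *Games and Economic Behavior*, Vol. 8, 20–55.

Fudenberg, D., and D. Levine (1993a), "Self-confirming equilibrium," *Econometrica*, Vol. 61, 523–545.

Fudenberg, D., and D. Levine (1993b), "Steady state learning and Nash equilibrium," *Econometrica*, Vol. 61, 547–573.

Fudenberg, D., and D. Levine (2006), "Superstition and rational learning," *American Economic Review*, Vol. 96, 630–651.
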